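# CANCELLATION OF ERRORS IN THE DOUBLE BUNDLE MODEL OF A SMOOTH DC FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double bundle methods model a difference $f=f_1-f_2$ of convex functions by the difference of two cutting plane models. We ask whether the errors of these two models can cancel. The decomposition is prescribed, its components are $C^\infty$ with positive definite Hessians, and the bundle points lie in a convex body $K\subset\mathbb R^n$. Each component then needs on the order of $\varepsilon^{-n/2}$ points for uniform accuracy $\varepsilon$ on $K$. We show that $O(\varepsilon^{-(n-1)/2-1/(3m)})$ points suffice for the difference if the Hessian of $f$ has at least $m\ge1$ eigenvalues of each sign throughout $K$. Conversely, for every indefinite nonsingular signature $(p,q)$ there is an open set of pairs $(f_1,f_2)$ that need at least $c\,\varepsilon^{-n/2+m/6}$ points, where $m=\min\{p,q\}$. The two bounds agree for $m\le2$, and hence for all such signatures when $n\le5$.

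**Key words.** DC functions, bundle methods, cutting plane model, polyhedral approximation, eikonal equation

**AMS subject classifications.** 90C26, 41A25, 52A27

## 1. Introduction.

A function written as a difference of convex (DC) functions, $f=f_1-f_2$, has a natural piecewise linear model. One collects a bundle of tangent planes for each component, forms the two convex cutting plane models $\hat f_1$ and $\hat f_2$, and subtracts them. This model was used in [10], and it determines the search directions in the double bundle method of Joki, Bagirov, Karmitsa, Mäkelä, and Taheri [11]. A related method is given in [7]. As the authors of [11] point out, there is no general procedure for selecting a good decomposition, so one usually has to work with the decomposition that is supplied.

Both convex models are underestimates, and their errors enter $\hat f_1-\hat f_2$ with opposite signs. Can the bundle points be placed so that the difference is more accurate, by an order of magnitude, than either of its parts?

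For one convex function on a convex body in $\mathbb R^n$, the order $\varepsilon^{-n/2}$ for the number of cuts giving accuracy $\varepsilon$ is classical [4, 5, 9]. Applying this estimate to each component gives the usual bound for DC functions [13]. Pirani [12] studies how the choice of a smooth decomposition affects cutting plane bounds for the first component. The triangulations of quadratic saddles in [1] exploit the indefinite Hessian to improve a constant factor. To the best of our knowledge, cancellation between the cutting plane models of two prescribed components has not been studied.

In this paper, we assume that both components are $C^\infty$ with positive definite Hessians and that the bundle points lie in the convex body $K$ on which the error is measured. Neither component can then be approximated with $o(\varepsilon^{-n/2})$ cuts. Nevertheless, if $\nabla^2f$ has at least $m\ge1$ eigenvalues of each sign on $K$, then

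$$O\big(\varepsilon^{-(n-1)/2-1/(3m)}\big)$$

points suffice for the difference (Theorem 4.3). This holds for every such decomposition, and the same points serve both bundles.

In the other direction, for each signature $(p,q)$ with $p+q=n$ and $m=\min\{p,q\}\ge1$, we find an open set of pairs $(f_1,f_2)$ that need at least $c\,\varepsilon^{-n/2+m/6}$ points, even if the two bundles are chosen independently (Theorem 5.6). Thus the worst-case exponent is exactly $n/2-1/6$ for $m=1$ and $n/2-1/3$ for $m=2$. In the plane, for instance, $k$ points give error $O(k^{-6/5})$ on a saddle, although each component has error at least $c/k$. For $m\ge3$, our bounds leave a gap.

Section 2 fixes the notation, and section 3 shows the cancellation in an example. The bundles are constructed in section 4, the lower bounds are proved in section 5, and section 6 concludes.

## 2. Preliminaries.

Let $n\ge2$, let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior, and let $f=f_1-f_2$. The following assumption is in force throughout.

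*Assumption* A1. The functions $f_1,f_2:\mathbb R^n\to\mathbb R$ are of class $C^\infty$, and their Hessians $H_1(x)$ and $H_2(x)$ are positive definite at every point.

The Euclidean norm and the corresponding operator norm are denoted by $\|\cdot\|$. Higher derivatives are written as multilinear forms, with $\nabla^kf(x)[d]^k=\nabla^kf(x)[d,\dots,d]$. Positive constants $c$ and $C$ may change from line to line. They may depend on $f_1$, $f_2$, and $K$, but not on the bundles or on $\varepsilon$, which is always assumed to be small. We write $a\asymp b$ if $cb\le a\le Cb$.

The *linearization error* of $f_i$ is

$$\alpha_i(x,y)=f_i(x)-f_i(y)-\nabla f_i(y)^T(x-y).$$

On bounded sets it satisfies

$$\alpha_i(x,y)\asymp\|x-y\|^2,\qquad \alpha_i(x,y)=\tfrac12H_i(x)[x-y]^2+O(\|x-y\|^3). \tag{1}$$

The derivative of $t\mapsto\alpha_i(x,x+td)$ is $t\,H_i(x+td)[d]^2$. Therefore

$$\alpha_i(x,\cdot)\ \text{increases strictly along every ray starting at }x. \tag{2}$$

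Nonempty finite sets $Y_1,Y_2\subset K$ of *bundle points* define the models

$$\hat f_i(x)=\max_{y\in Y_i}\big\{f_i(y)+\nabla f_i(y)^T(x-y)\big\},\qquad \hat f=\hat f_1-\hat f_2,$$

as in [11, section 5.1]. Their errors are

$$e_i(x)=f_i(x)-\hat f_i(x)=\min_{y\in Y_i}\alpha_i(x,y),\qquad f-\hat f=e_1-e_2.$$

We call $(Y_1,Y_2)$ *$\varepsilon$-accurate* if $|e_1-e_2|\le\varepsilon$ on $K$. The quantity studied in this paper is

$$N(\varepsilon)=\min\big\{|Y_1|+|Y_2|\ \big|\ (Y_1,Y_2)\text{ is }\varepsilon\text{-accurate}\big\}.$$

By (1), the least number of points for which a single error $e_i$ is at most $\varepsilon$ on $K$ is of order $\varepsilon^{-n/2}$. In particular, $N(\varepsilon)\le C\varepsilon^{-n/2}$.

A point $y\in Y_i$ is *active* at $x$ if $e_i(x)=\alpha_i(x,y)$. The *cell* of $y$ is the set of points of $K$ at which $y$ is active. It is convex, it contains $y$, and $\hat f_i$ is affine on it. The cells form a Bregman Voronoi diagram [3].

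LEMMA 2.1. *Let $(Y_1,Y_2)$ be $\varepsilon$-accurate, and let $x,x'$ lie in the cell of some $y\in Y_1$. Then $\nabla^2f(z)[x-x']^2\le16\varepsilon$ at some point $z$ of the segment $[x,x']$.*

*Proof.* The model $\hat f$ is concave on the cell, so $f(x)+f(x')-2f((x+x')/2)\le4\varepsilon$. The left side equals $\frac14\nabla^2f(z)[x-x']^2$ for some $z\in[x,x']$. □

A symmetric matrix has *signature* $(p,q)$ if it has $p$ positive and $q$ negative eigenvalues. We set

$$M(x)=H_1(x)^{-1}-H_2(x)^{-1},\qquad Q_x(\xi)=\xi^TM(x)\xi.$$

Simultaneous diagonalization of $H_1(x)$ and $H_2(x)$ by congruence shows that $M(x)$ has signature $(q,p)$ when $\nabla^2f(x)$ has signature $(p,q)$.

## 3. When can the errors cancel?

We first record a case in which the order cannot be improved.

PROPOSITION 3.1. *If $\nabla^2f$ is positive or negative definite at some point of $K$, then $N(\varepsilon)\asymp\varepsilon^{-n/2}$.*

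*Proof.* After exchanging the components if necessary, $f$ is strongly convex on a ball in $K$. By Lemma 2.1, each cell of $\hat f_1$ meets this ball in a set of diameter at most $C\sqrt\varepsilon$. These sets cover the ball. □

The next example shows that saddles behave differently.

*Example* 3.2. Let $K=[-1,1]^2$, $f_1(x)=\frac12(3x_1^2+x_2^2)$, and $f_2(x)=\frac12(x_1^2+3x_2^2)$. Then $f(x)=x_1^2-x_2^2$. For a point $y=(t,-t)$ we have

$$\alpha_i(x,y)=\tfrac38(x_1+x_2)^2+2(t-t_i)^2,\qquad t_1=\frac{3x_1-x_2}4,\quad t_2=\frac{x_1-3x_2}4.$$

Let both bundles consist of the $k$ points $(t,-t)$ for which $t$ is the midpoint of one of $k$ equal subintervals of $[-1,1]$. Since $t_1,t_2\in[-1,1]$, we obtain $|f-\hat f|\le2/k^2$ on $K$. Yet each of $e_1$ and $e_2$ is at least $3/2$ at the corner $(1,1)$.

The example works because the normal $\xi=(1,1)$ of the line carrying the points satisfies $Q_x(\xi)=0$. The distance to this line is then the same in the two metrics $H_1$ and $H_2$. For nonquadratic components, this agreement survives only up to a cubic error.

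## 4. Bundles with cancelling errors.

In this section, we use the following condition, in which $m\ge1$ is an integer. Singular Hessians are allowed.

*Assumption* A2. At every point of $K$, the matrix $\nabla^2f$ has at least $m$ positive and at least $m$ negative eigenvalues.

### 4.1. Surfaces carrying the bundle points.

We need two families of surfaces. The first consists of hypersurfaces whose normals are zeros of $Q_x$, and it divides $K$ into boxes. The second consists of surfaces of codimension $m$ and is used inside each box. Both are obtained from the method of characteristics: a smooth first order equation with smooth, compatible, noncharacteristic data on a hyperplane has a smooth local solution [6, section 3.2].

LEMMA 4.1. *Let Assumptions* A1 *and* A2 *hold, and let $z\in K$.*

(i) *Near $z$ there is a smooth coordinate system $\phi=(\phi_1,\dots,\phi_n)$ such that $Q_x(\nabla\phi_j(x))=0$ for all $j$.*

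(ii) *On a ball around $z$ there is a smooth map $\psi$ into $\mathbb R^m$ with the following properties. Its Jacobian $J$ satisfies $JJ^T\succeq cI$, the first row and column of $W=JMJ^T$ vanish, and $\|W(x)\|\le C\|x-z\|^2$. The radius of the ball, the constants, and bounds for the derivatives of $\psi$ up to order three are independent of $z$.*

*Proof.* (i) Choose a basis in which $Q_z$ is diagonal with entries in $\{1,-1,0\}$. Let $u$, $v$, and $w$ range over the basis vectors of these three types. The vectors $u\pm v$ and $u+v+w$ span $\mathbb R^n$, are zeros of $Q_z$, and lie outside the kernel of $M(z)$. Select a basis among them. For each selected vector $\nu$, solve $Q_x(\nabla\phi_j)=0$ with $\nabla\phi_j(z)=\nu$ and with data $\nu^T(x-z)$ on the hyperplane through $z$ orthogonal to $M(z)\nu$. These data are noncharacteristic, and the solutions form a coordinate system.

(ii) Let $u_k,v_k$, $k=1,\dots,m$, be orthonormal eigenvectors of $M(z)$ belonging to its $m$ largest eigenvalues $\lambda_k>0$ and its $m$ smallest eigenvalues $-\mu_k<0$. Put

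$$\nu_k=\lambda_k^{-1/2}u_k+\mu_k^{-1/2}v_k,\qquad g_k=M(z)\nu_k.$$

Then $\nu_k^TM(z)\nu_l=0$ for all $k,l$. Each of the families $(\nu_k)$ and $(g_k)$ is orthogonal, with lengths bounded above and below uniformly on $K$. Complete $(g_k)$ to an orthogonal basis $g_1,\dots,g_n$ by adding unit vectors.

Let $w_{kl}$ be the gradient at $z$ of $x\mapsto\nu_k^TM(x)\nu_l$, and put $w_{kl}=0$ if an index exceeds $m$. Define symmetric matrices $B_1,\dots,B_m$ by the formula familiar from Riemannian normal coordinates:

$$g_l^TB_kg_j=-\tfrac12\big(w_{kl}^Tg_j+w_{kj}^Tg_l-w_{lj}^Tg_k\big),\qquad 1\le j,l\le n.$$

Then $B_kg_l+B_lg_k=-w_{kl}$ for $k,l\le m$. Hence the polynomials $\tilde\psi_k(x)=\nu_k^T(x-z)+\frac12B_k[x-z]^2$ satisfy

$$\nabla\tilde\psi_k(x)^TM(x)\nabla\tilde\psi_l(x)=O(\|x-z\|^2). \tag{3}$$

Now solve

$$\nabla\psi_1^TM\nabla\psi_k=0,$$

first for $k=1$ with $\nabla\psi_1(z)=\nu_1$, and then for $k=2,\dots,m$. The data are $\psi_k=\tilde\psi_k$ on the hyperplane through $z$ orthogonal to $g_1$. All these problems are noncharacteristic. Therefore the derivatives of $\psi_k$ at $z$ up to order two are determined by the data, the equations at $z$, and the first derivatives of the equations at $z$. By (3), they agree with those of $\tilde\psi_k$. Thus (3) also holds for $\psi$.

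Finally, the parameters $(z,\nu_k,B_k)$ lie in a compact set of noncharacteristic data, and the characteristics depend smoothly on them. This gives the uniformity. □

LEMMA 4.2. *Let $\chi$ be one of the functions $\phi_j$ or the map $\psi$, and let $x$ stay at a fixed positive distance from the boundary of its domain. Let $J$ be the Jacobian of $\chi$ at $x$, and let $L=\{y\mid\chi(y)=\chi(x)-\delta\}$ with $\delta$ small. Then*

$$\min_{y\in L}\alpha_i(x,y)=\tfrac12\delta^T\big(JH_i(x)^{-1}J^T\big)^{-1}\delta+O(\|\delta\|^3). \tag{4}$$

*If $y^*$ is a minimizer and $y\in L$ is close to $y^*$, then*

$$\alpha_i(x,y)\le\alpha_i(x,y^*)+C\|y-y^*\|^2. \tag{5}$$

*Proof.* The main term in (4) is the minimum of $\frac12H_i(x)[x-y]^2$ over the affine space $L'=\{y\mid J(x-y)=\delta\}$. Both minima are attained within distance $C\|\delta\|$ of $x$. By the implicit function theorem, each point of $L$ or $L'$ in this region is within $C\|\delta\|^2$ of the other set. Now (4) follows from (1).

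The gradient of $\alpha_i(x,\cdot)$ at $y^*$ is normal to $L$, and the normal component of $y-y^*$ is $O(\|y-y^*\|^2)$. Taylor's formula gives (5). □

### 4.2. Construction of the bundles.

The boundary of a box will hide all outside bundle points from the points inside it. This allows us to choose the surfaces of codimension $m$ independently in different boxes.

THEOREM 4.3. *Let Assumptions* A1 *and* A2 *hold. For all small $\varepsilon>0$ there is a set $Y\subset K$ such that $(Y,Y)$ is $\varepsilon$-accurate and*

$$|Y|\le C\varepsilon^{-(n-1)/2-1/(3m)}.$$

*Proof.* It suffices to obtain accuracy $C\varepsilon$. Set

$$\rho=\varepsilon^{1/(3m)},\qquad r_1=\varepsilon^{1/3},\qquad r_2=\sqrt\varepsilon/\rho,\qquad \Lambda=r_1\mathbb Z\times(r_2\mathbb Z)^{m-1}.$$

The number $r_2$ is used only when $m\ge2$, and then $\sqrt\varepsilon\le r_2\le r_1$. By a *net* of a set we mean a maximal $\sqrt\varepsilon$-separated subset.

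*Step* 1. *Boxes.* Using a fixed fine grid, divide $K$ into finitely many convex bodies $K'$ with disjoint interiors, each contained in the domain of a coordinate system $\phi$ from Lemma 4.1(i). Among the closed dyadic cubes contained in $\phi(K')$ with side in $[\sqrt\varepsilon,\rho]$, take the maximal ones. We call their preimages *boxes*, and we call the side of the cube the *size* of the box. This is a truncated Whitney decomposition, and the boxes have disjoint interiors.

There are $O(\rho^{-n})$ boxes of the largest admissible size. A box of smaller size $s$ lies within distance $Cs$ of the boundary of $K'$, so there are $O(s^{1-n})$ of those. Summing over all boxes, we get

$$\sum s^{n-1}\le C\big(\rho^{-1}+\log(1/\varepsilon)\big)\le C\rho^{-1}. \tag{6}$$

The part $K_0$ of $K$ not covered by boxes lies within distance $C\sqrt\varepsilon$ of the boundaries of the sets $K'$.

*Step* 2. *Points.* For each box $P$, take a point $z\in P$ and the corresponding map $\psi$ from Lemma 4.1(ii). Put into $Y$ a net of each of the $2n$ facets of $P$ and a net of each slice $P\cap\{\psi=\lambda\}$, $\lambda\in\Lambda$. Add a net of $K_0$, which has $O(\varepsilon^{-(n-1)/2})$ points.

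The facets of a box of size $s$ contribute at most $C(s/\sqrt\varepsilon)^{n-1}$ points. Its slices contribute at most

$$C(1+s/r_1)(1+s/r_2)^{m-1}(s/\sqrt\varepsilon)^{n-m}.$$

If $s\le r_1$, this is at most $C(s/\sqrt\varepsilon)^{n-1}$. If $s>r_1$, it is at most $C(s\rho^{m-1}/r_1)(s/\sqrt\varepsilon)^{n-1}$, and $s\rho^{m-1}\le\rho^m=r_1$. By (6), $|Y|\le C\varepsilon^{-(n-1)/2}\rho^{-1}$, as required.

*Step* 3. *Reduction to complete level sets.* On $K_0$, both errors are at most $C\varepsilon$. Let $x$ belong to a box $P$. Within a small closed ball of fixed radius around $z$, let $Z$ be the union of the $2n$ level sets of the functions $\phi_j$ that carry the facets of $P$ and of all level sets $\{\psi=\lambda\}$, $\lambda\in\Lambda$. Put

$$E_i(x)=\min_{y\in Z}\alpha_i(x,y).$$

By (4), $E_i(x)\le Cr_1^2$. We claim that

$$E_i(x)\le e_i(x)\le E_i(x)+C\varepsilon. \tag{7}$$

A point $y\in Y$ in the interior of $P$ belongs to $Z$. For any other $y\in Y$, the segment $[x,y]$ meets the boundary of $P$, which is contained in $Z$. Hence (2) gives the first inequality.

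By the same argument, a minimizer $y^*$ defining $E_i(x)$ lies in $P$. It minimizes $\alpha_i(x,\cdot)$ over one of the level sets, and that level set contains a point of $Y$ within distance $\sqrt\varepsilon$ of $y^*$. The second inequality follows from (5).

*Step* 4. *Cancellation.* Replace the minimum over each level set in $Z$ by the main term of (4). Before and after this replacement, only level sets with $\|\delta\|\le Cr_1$ can give the smallest value. Thus $E_i(x)$ changes by $O(r_1^3)=O(\varepsilon)$. The terms belonging to the facets are the same for $i=1$ and $i=2$, because $Q_x(\nabla\phi_j(x))=0$.

It remains to compare the minima over $\delta\in\psi(x)-\Lambda$ of

$$q_i(\delta)=\tfrac12\delta^TG_i^{-1}\delta,\qquad G_i=JH_i(x)^{-1}J^T,$$

where $J$ is the Jacobian of $\psi$ at $x$. Let $\delta$ minimize $q_1$, and put $\mu=G_1^{-1}\delta$. Changing the $k$th coordinate of $\delta$ by $\pm r_2$ cannot decrease $q_1$, so $|\mu_k|\le Cr_2$ for $k\ge2$. The matrix $W=G_1-G_2$ has norm at most $C\rho^2$, and its first row and column vanish. Therefore

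$$q_2(\delta)-q_1(\delta)=\tfrac12\mu^T\big(W+WG_2^{-1}W\big)\mu\le C\rho^2r_2^2=C\varepsilon.$$

Exchanging the indices gives the opposite comparison. Hence $|E_1(x)-E_2(x)|\le C\varepsilon$, and (7) completes the proof. □

## 5. Limits of the cancellation.

We now consider arbitrary $\varepsilon$-accurate pairs $(Y_1,Y_2)$, whose points need not lie on any surface. For $\xi\in\mathbb R^n$, write $h_i=H_i(x)^{-1}\xi$ and define the cubic form

$$T_x(\xi)=\nabla^3f_1(x)[h_1,h_1,h_1-3h_2]-\nabla^3f_2(x)[h_2,h_2,h_2-3h_1]. \tag{8}$$

We shall see that this form has to be small on the cells, which limits their volume.

### 5.1. Paths that alternate between the bundles.

Each error $e_i$ satisfies an exact formula of Hopf–Lax type. If $e_1$ and $e_2$ are close, the two formulas can be applied in any order with nearly the same result, and we compare several orders. The idea is borrowed from the study of commuting Hamilton–Jacobi semigroups [2].

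For $s\ge2$, put

$$A_i^s(x,d)=\frac{f_i(x)-f_i(x-sd)}s-\frac{f_i(x-d)-f_i(x-sd)}{s-1}.$$

For fixed $s$, Taylor's formula gives

$$A_i^s(x,d)=\tfrac12H_i(x)[d]^2-\frac{s+1}6\nabla^3f_i(x)[d]^3+\frac{s^2+s+1}{24}\nabla^4f_i(x)[d]^4+O(\|d\|^5). \tag{9}$$

LEMMA 5.1. *For all $x,d\in\mathbb R^n$,*

$$\frac{e_i(x)}s-\frac{e_i(x-d)}{s-1}\le A_i^s(x,d).$$

*Equality holds if $y=x-sd$ belongs to $Y_i$ and is active at $x$.*

*Proof.* The right side minus the left side equals

$$\frac1{s-1}\Big(\frac{s-1}s\hat f_i(x)+\frac1sf_i(y)-\hat f_i(x-d)\Big).$$

This is nonnegative because $\hat f_i$ is convex and $\hat f_i(y)\le f_i(y)$. If $y$ is active at $x$, then $\hat f_i$ is affine on $[y,x]$ and $\hat f_i(y)=f_i(y)$. □

Fix an integer $\tau\ge5$ and put $s_j=\tau-j+1$. Let $\omega=\omega_1\omega_2\omega_3\omega_4$ be one of the words $1221$, $2121$, $1212$, $2112$. Steps $d_1,\dots,d_4$ define a path $x_0=x$, $x_j=x_{j-1}-d_j$, with *action*

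$$\mathcal A_\omega(x;d_1,\dots,d_4)=\sum_{j=1}^4A_{\omega_j}^{s_j}(x_{j-1},d_j).$$

By (9), the action is strongly convex in the steps on a small ball around zero, uniformly for $x\in K$. For small $\xi$, let $\Phi_\omega(x,\xi)$ be its minimum over this ball subject to

$$d_1+d_2+d_3+d_4=2h_1+2h_2. \tag{10}$$

The quadratic part of the action is minimized by $d_j=h_{\omega_j}$. By the implicit function theorem, $\Phi_\omega$ is smooth, and the minimizing steps are $h_{\omega_j}+O(\|\xi\|^2)$.

LEMMA 5.2. *Uniformly for $x\in K$,*

$$\begin{aligned}\Phi_{1221}-\Phi_{2121}&=-\tfrac16T_x(\xi)+O(\|\xi\|^4),\\ \Phi_{1221}-\Phi_{1212}&=\tfrac16T_x(\xi)+O(\|\xi\|^4),\\ \Phi_{1221}-\Phi_{2112}&=R_x(\xi)+O(\|\xi\|^5).\end{aligned}$$

*Here $R_x$ is a quartic form that, for fixed $\tau$, depends continuously on the derivatives of $f_1,f_2$ of orders two to four at $x$. If $\nabla^3f_1(x)=\nabla^3f_2(x)=0$, then*

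$$R_x(\xi)=\tfrac12\nabla^4f(x)[h_1,h_1,h_2,h_2]. \tag{11}$$

*Proof.* Replacing the minimizing steps by the feasible steps $h_{\omega_j}$ changes the action by $O(\|\xi\|^4)$. Put $b_j=\sum_{l<j}h_{\omega_l}$. By (9), a step of type $i$ in position $j$ contributes the cubic term

$$-\tfrac12\nabla^3f_i(x)[h_i,h_i,b_j]-\frac{s_j+1}6\nabla^3f_i(x)[h_i]^3.$$

Consequently, replacing adjacent letters $12$ by $21$ leaves the quadratic term unchanged and increases the cubic term by $T_x(\xi)/6$. This proves the first two formulas. The passage from $1221$ to $2112$ consists of one such replacement and one reverse replacement, so the cubic terms cancel. The Taylor polynomial of $\Phi_\omega(x,\cdot)$ of degree four depends continuously on that of the action, which gives the assertion about $R_x$.

Suppose that the third derivatives vanish at $x$. The minimizing steps are then $h_{\omega_j}+O(\|\xi\|^3)$, so the quartic term can also be computed at $d_j=h_{\omega_j}$. Write $F=\nabla^4f_1(x)$. A step of type 1 with $(s_j,b_j)=(s,b)$ contributes

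$$\tfrac14F[h_1,h_1,b,b]+\frac{s+1}6F[h_1,h_1,h_1,b]+\frac{s^2+s+1}{24}F[h_1]^4.$$

For $1221$, the pairs $(s,b)$ are $(\tau,0)$ and $(\tau-3,h_1+2h_2)$. For $2112$, they are $(\tau-1,h_2)$ and $(\tau-2,h_1+h_2)$. In the difference, the coefficients of $F[h_1]^4$, $F[h_1,h_1,h_1,h_2]$, and $F[h_1,h_1,h_2,h_2]$ are, respectively,

$$-\tfrac16+\tfrac4{24}=0,\qquad \tfrac12-\tfrac36=0,\qquad 1-\tfrac12=\tfrac12.$$

By symmetry, the steps of type 2 contribute $-\frac12\nabla^4f_2(x)[h_1,h_1,h_2,h_2]$. This proves (11). □

### 5.2. Shape of the cells.

Fix a closed ball $B_0$ in the interior of $K$, and let $\sigma$ be its distance from the boundary of $K$ divided by the diameter of $K$. For $y\in Y_1$, let $\mathcal V_y$ be the convex hull of $y$ and the part of its cell lying in $B_0$. The sets $\mathcal V_y$ cover $B_0$, and each is contained in the corresponding cell. By convexity, if $x\in\mathcal V_y$, then the ball with center $x$ and radius $\sigma\|x-y\|$ lies in $K$.

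LEMMA 5.3. *Let $\tau$ be sufficiently large in terms of $\sigma$ and of upper and lower bounds for the eigenvalues of $H_1,H_2$ on $K$. Then there are $t_0,C>0$ with the following property. Suppose that $(Y_1,Y_2)$ is $\varepsilon$-accurate, $y\in Y_1$, $x\in\mathcal V_y$, and $t=\|x-y\|\in[\sqrt\varepsilon,t_0]$. Then $\zeta=H_1(y)(x-y)$ satisfies*

$$|Q_y(\zeta)|\le C(t^3+t\sqrt\varepsilon), \tag{12}$$

$$|T_y(\zeta)|\le C(t^4+\varepsilon), \tag{13}$$

$$R_y(\zeta)\le C(t^5+t^3\sqrt\varepsilon+\varepsilon). \tag{14}$$

*Proof.* We construct a path from $x_0=x$ following the word $\omega=1221$. At step $j$, choose $y_j\in Y_{\omega_j}$ active at $x_{j-1}$, with $y_1=y$, and put $d_j=(x_{j-1}-y_j)/s_j$. The path stays in $K$, and every step gives equality in Lemma 5.1. Define $\xi$ by (10).

The error $e_{\omega_j}$ does not increase during step $j$, and a change of index increases the current error by at most $\varepsilon$. By (1), all steps and $\xi$ therefore have norm at most $C_0t/\tau$, where $C_0$ depends only on the eigenvalue bounds. After enlarging $C_0$, the same bound holds for the steps of the four minimizing paths defining $\Phi_\omega(x,\xi)$, provided that $t_0$ is small in terms of $\tau$. Choose $\tau\ge4C_0/\sigma$. All these paths then stay in $K$. From now on, constants may depend on $\tau$.

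Sum Lemma 5.1 along the constructed path and along any of the minimizing paths, replacing $e_2$ by $e_1$ at a cost of at most $\varepsilon$ each time. The paths have the same endpoints, so for each of the four words,

$$\Phi_{1221}(x,\xi)\le\mathcal A_{1221}(x;d_1,\dots,d_4)\le\frac{e_1(x_0)}\tau-\frac{e_1(x_4)}{\tau-4}+4\varepsilon\le\Phi_\omega(x,\xi)+8\varepsilon. \tag{15}$$

Taking $\omega=1221$ and using strong convexity, we obtain

$$d_1=h_1+O(t^2+\sqrt\varepsilon),\qquad d_2=h_2+O(t^2+\sqrt\varepsilon). \tag{16}$$

Taking the other three words in (15) and using Lemma 5.2, we obtain

$$|T_x(\xi)|\le C(t^4+\varepsilon),\qquad R_x(\xi)\le C(t^5+\varepsilon).$$

Next, $x_1-y_1=(\tau-1)d_1$ and $x_1-y_2=(\tau-1)d_2$, and both $y_1$ and $y_2$ are active at $x_1$. By (1) and (16),

$$e_1(x_1)-e_2(x_1)=\tfrac12(\tau-1)^2Q_x(\xi)+O(t^3+t\sqrt\varepsilon).$$

Since $\varepsilon\le t\sqrt\varepsilon$, it follows that $|Q_x(\xi)|\le C(t^3+t\sqrt\varepsilon)$.

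Finally, (16) gives $\tau\xi=\zeta+O(t^2+\sqrt\varepsilon)$. Passing from $(x,\tau\xi)$ to $(y,\zeta)$ thus changes each of our forms of degree $k$ by $O(t^{k+1}+t^{k-1}\sqrt\varepsilon)$. Together with $2t^2\sqrt\varepsilon\le t^4+\varepsilon$, this proves (12)–(14). □

### 5.3. Lower bounds.

When only one eigenvalue differs in sign from the others, an explicit condition determines the order of $N(\varepsilon)$.

THEOREM 5.4. *Let Assumption* A1 *hold, and let $\nabla^2f$ have signature $(n-1,1)$ or $(1,n-1)$ on $K$. Suppose that, for every $y\in K$, the forms $Q_y$ and $T_y$ have no common real zero other than the origin. Then*

$$N(\varepsilon)\asymp\varepsilon^{-n/2+1/6}.$$

*Proof.* The upper bound is Theorem 4.3 with $m=1$. Exchanging the components only changes the signs of $Q_y$ and $T_y$, so we may assume that the signature is $(n-1,1)$.

By compactness, $|Q_y(\zeta)|/t^2+|T_y(\zeta)|/t^3\ge c$ in Lemma 5.3. Hence

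$$c\le C\big(t+\sqrt\varepsilon/t+\varepsilon/t^3\big).$$

After decreasing $t_0$, this forces $t\le C\varepsilon^{1/3}$. Since $\mathcal V_y$ is convex and contains $y$, all of it lies within distance $C\varepsilon^{1/3}$ of $y$.

Consider the hyperplane spanned by the eigenvectors of $\nabla^2f(y)$ with positive eigenvalues. By Lemma 2.1, the sections of $\mathcal V_y$ parallel to it have diameter at most $C\sqrt\varepsilon$. Thus $\mathcal V_y$ has volume at most $C\varepsilon^{(n-1)/2+1/3}$. These sets cover $B_0$, which gives the lower bound for $|Y_1|$. □

In the plane, the zero set of $Q_y$ consists of two lines, so the hypothesis only asks that two numbers be nonzero at each point. The next example satisfies it in every dimension.

*Example* 5.5. Let $f(x)=e^{x_1}-x_2^2-\dots-x_n^2$, with the standard decomposition $f_2(x)=\kappa\|x\|^2$, $f_1=f+f_2$, where $\kappa>1$. The matrix $M(x)$ is diagonal, with negative first entry and positive remaining entries. Hence, for a nonzero zero $\xi$ of $Q_x$, the first coordinate $a$ of $h_1$ is nonzero. Formula (8) gives

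$$T_x(\xi)=-e^{x_1}\Big(2+\frac{3e^{x_1}}{2\kappa}\Big)a^3\ne0.$$

Therefore $N(\varepsilon)\asymp\varepsilon^{-n/2+1/6}$ for every $K$ and every $\kappa>1$.

If $p,q\ge2$, the nonzero zeros of $Q_y$ form a connected set, on which the odd form $T_y$ must vanish somewhere. To treat all signatures, we bound the length of a cell by means of $R_y$ and its volume by means of $T_y$.

We use the following standard properties of the discriminant of a cubic form $\Pi$ in $m$ variables [8, Chapter 13]. It is a homogeneous polynomial of degree $m2^{m-1}$ in the coefficients of $\Pi$, it is nonzero for $u_1^3+\dots+u_m^3$, and

$$\operatorname{Disc}(\Pi\circ U)=(\det U)^{3\cdot2^{m-1}}\operatorname{Disc}(\Pi) \tag{17}$$

for every $m\times m$ matrix $U$. For $m=1$, we take it to be the single coefficient of $\Pi$.

THEOREM 5.6. *Let $p,q\ge1$, $p+q=n$, and $m=\min\{p,q\}$. For every $K$ there is a pair of polynomials of degree at most four that satisfies Assumption* A1 *and has the following property. For every pair $(f_1,f_2)$ satisfying Assumption* A1 *and sufficiently close to it in $C^4(K)$, the Hessian of $f$ has signature $(p,q)$ on $K$, and*

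$$N(\varepsilon)\ge c\,\varepsilon^{-n/2+m/6}.$$

*Proof.* By symmetry, we may assume that $q=m$. A simultaneous dilation of $K$ and of the arguments of the functions changes neither $N(\varepsilon)$ nor $\sigma$. We may therefore shrink $K$ into any prescribed neighborhood of the origin. Fix $\tau$ as in Lemma 5.3 for the eigenvalue bounds $1/2$ and $4$.

*Step* 1. *The open set.* Write $x=(u,v)\in\mathbb R^m\times\mathbb R^{n-m}$. Consider the following conditions at a point $y$.

(a) The eigenvalues of $H_1(y)$ and $H_2(y)$ lie in $(1/2,4)$, and $\|\nabla^2f(y)-\operatorname{diag}(-I_m,I_{n-m})\|<1/2$.

(b) $R_y(\xi)>0$ for all $\xi\ne0$.

(c) For every $(n-m)\times m$ matrix $S$ with $\|S\|\le12m$, the cubic form $\Pi_{y,S}(u)=T_y\big(H_1(y)(u,Su)\big)$ has nonzero discriminant.

These are open conditions on the derivatives of the components up to order four. Take

$$f_1(x)=\tfrac12\|u\|^2+\tfrac32\|v\|^2+\eta\sum_{k=1}^mu_k^3+\|x\|^4,\qquad f_2(x)=\|x\|^2.$$

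For $0\le\eta<2/3$, Assumption A1 holds because $H_1(x)\succeq(1-6\eta\|x\|+4\|x\|^2)I$. Condition (a) holds at the origin. For $\eta=0$, formula (11) gives

$$R_0(\xi)=4\|h_1\|^2\|h_2\|^2+8(h_1^Th_2)^2,$$

so (b) holds at the origin for a sufficiently small $\eta>0$, which we now fix. By (8),

$$T_0\big(H_1(0)(u,v)\big)=-3\eta\sum_{k=1}^mu_k^3,$$

so (c) holds there as well. After shrinking $K$, conditions (a)–(c) hold throughout $K$, for this pair and for all pairs close to it in $C^4(K)$. We prove the bound for any such pair.

*Step* 2. *Length and thickness of a cell.* Let $(Y_1,Y_2)$ be $\varepsilon$-accurate and let $y\in Y_1$. Condition (b) and (14) give

$$ct^4\le C(t^5+t^3\sqrt\varepsilon+\varepsilon).$$

As in the proof of Theorem 5.4, it follows that $\mathcal V_y$ lies within distance $C\varepsilon^{1/4}$ of $y$. Consider the compact convex set

$$D=(\mathcal V_y-y)+\{(u,0)\mid\|u\|\le\sqrt\varepsilon\},$$

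which contains the origin. We claim that

$$|T_y(H_1(y)w)|\le C\varepsilon\qquad\text{for all }w\in D. \tag{18}$$

For $w\in\mathcal V_y-y$, this follows from (13) if $\|w\|\ge\sqrt\varepsilon$, and it is immediate otherwise. The gradient of the cubic form is $O(\sqrt\varepsilon)$ on $D$, so the bound extends to $D$.

By (a) and Lemma 2.1, a difference $(u,v)$ of two points of $\mathcal V_y$ satisfies $\frac12\|v\|^2-\frac32\|u\|^2\le16\varepsilon$. Consequently,

$$\|v\|\le2\|u\|+10\sqrt\varepsilon\qquad\text{for all }(u,v)\in D-D. \tag{19}$$

*Step* 3. *Volume of a cell.* Choose $w_1,\dots,w_m\in D$ so that the matrix $U$ formed by their $u$-components has the largest possible $|\det U|$. This determinant is nonzero. Let $V$ be the matrix formed by their $v$-components, and put $S=VU^{-1}$.

By Cramer's rule, the projection of $D$ to $\mathbb R^m$ is contained in $U[-1,1]^m$. In particular, if $\|u\|=\sqrt\varepsilon$, then

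$$(u,Su)=\sum_ka_kw_k\quad\text{with }|a_k|\le1.$$

This vector belongs to $m(D-D)$. Hence (19) gives $\|S\|\le2+10m\le12m$. By (c) and compactness, $|\operatorname{Disc}(\Pi_{y,S})|\ge c$.

The simplex with vertices $0,w_1,\dots,w_m$ lies in $D$. By (18), the cubic form $\Pi_{y,S}\circ U$ is $O(\varepsilon)$ on the standard simplex, so its coefficients are $O(\varepsilon)$. Now (17) yields

$$|\det U|^{3\cdot2^{m-1}}\le C\varepsilon^{m2^{m-1}},\qquad\text{that is,}\qquad|\det U|\le C\varepsilon^{m/3}.$$

The projection of $D$ thus has volume at most $C\varepsilon^{m/3}$, and by (19) its fibers have diameter at most $10\sqrt\varepsilon$. Therefore

$$\operatorname{vol}\mathcal V_y\le C\varepsilon^{m/3+(n-m)/2}=C\varepsilon^{n/2-m/6}.$$

Since the sets $\mathcal V_y$ cover $B_0$, the theorem follows. □

COROLLARY 5.7. *Let $p+q=n$ and $m=\min\{p,q\}\le2$. Every pair satisfying Assumption* A1 *for which $\nabla^2f$ has signature $(p,q)$ on $K$ satisfies*

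$$N(\varepsilon)=O(\varepsilon^{-n/2+m/6}).$$

*This order is attained on a nonempty set of such pairs that is open in the $C^4(K)$ topology. In particular, the worst-case order is determined for every nonsingular signature when $n\le5$.*

*Proof.* For $m=0$, apply Proposition 3.1. For $m\in\{1,2\}$, we have $(n-1)/2+1/(3m)=n/2-m/6$, so Theorems 4.3 and 5.6 match. □

## 6. Conclusions.

For smooth components with positive definite Hessians, the nonconvex cutting plane model of [10, 11] can be more accurate than its two parts by a power of the number of bundle points. This is possible for every such decomposition of a function whose Hessian is indefinite throughout $K$, and it is impossible if the Hessian is definite somewhere in $K$. In the cases where we have determined the order, a single set of points attains it, so choosing the two bundles separately gains at most a constant factor.

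These results concern the approximation power of the model. Our points are constructed from higher derivatives of the components, and we make no claim about the iterates of a bundle algorithm. It remains open whether an adaptive rule using only values and gradients can find comparable points. The worst-case exponent for $m=\min\{p,q\}\ge3$ is also open. By Theorems 4.3 and 5.6, it lies between $n/2-m/6$ and $(n-1)/2+1/(3m)$.
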